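# STRONGLY OPTIMAL AND NEARLY STRONGLY OPTIMAL POLICIES IN SEARCH WITH RANDOM OVERLOOK PROBABILITIES

Claude

*Autonomous unpublished manuscript*

An object lies in one of $N$ boxes. The probability $\alpha_{ij}$ of overlooking it on the $j$th search of box $i$ is random and is observed when that search is made. Hall proved that, under a monotonicity condition, the greedy rule maximizes the probability of detection by every deadline. We prove a comparison theorem valid for every joint distribution of the $\alpha_{ij}$ and every policy. On a clock that slows down whenever the box being searched could be overtaken by another, the detection time of the policy is stochastically no larger than the ordinary detection time of any competitor. This extends Hall's theorem, and shows that overtaking by a factor of at most $\kappa$ costs at most a factor $\kappa$ in time. Search times may be unequal, with detection spread uniformly over a search. In that model we find the exact condition for all greedy rules to be strongly optimal for all priors, search times and starting points. For independent boxes and equal search times we dispense with monotonicity. One index rule attains within $(3+2\sqrt2)n$ searches the best probability attainable in $n$, for all $n$ at once, and the Gittins rule never falls short of the optimum by more than the largest prior probability.

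*Key words and phrases.* Strongly optimal policy, sequential search, random overlook probability, stochastic order, Gittins index.

## 1. Introduction and summary.

Hall [10, 11] studied the following problem. A stationary object is in box $i$ with probability $p_i$, $1\le i\le N$, where $N\ge 2$. The boxes are searched one at a time. If the object is in box $i$ and has not yet been found, the $j$th search of that box misses it with probability $\alpha_{ij}$. The $\alpha_{ij}$ are $[0,1]$-valued random variables with a known joint distribution, independent of the object's location. Each is revealed by the search to which it belongs.

Let $M$ be the number of searches needed, and put $V(n)=\sup_\sigma P_\sigma[M\le n]$. Following Chew [2], a policy is called *strongly optimal* if it attains $V(n)$ for every $n$.

Hall's strong monotonicity condition (S.M.C.) for box $i$ requires that
$$\alpha_{i1}\cdots\alpha_{ij}\,E(1-\alpha_{i,j+1}\mid\alpha_{i1},\dots,\alpha_{ij})$$
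be almost surely nonincreasing in $j\ge0$. His generalized condition (G.S.M.C.) for dependent boxes ensures that a box with the best chance of immediate success keeps that position while other boxes are searched. The main theorem of [11] is that the greedy rule is then strongly optimal. It gives no information when the condition fails, however slightly, and it requires equal search costs.

Monotonicity has since been removed for other criteria. Wegener [16] minimized the expected cost with arbitrary nonrandom overlook probabilities. For independent boxes the expected cost falls under the index theory of Gittins [6]; see Kelly [13]. For a single known horizon, the problem with independent Markovian boxes is a finite-horizon bandit problem. There Gupta, Krishnaswamy, Molinaro and Ravi [9] obtain a constant fraction of the optimum, and Ma [14] obtains the fraction $4/27$, which Guha [8] shows to be tight for Ma's algorithm. Under adaptive submodularity, Golovin and Krause [7] show that an approximately greedy rule obtains a fraction of the optimum that tends to one as it is given more time. The guarantees sought here are of a different kind: one policy is to reach the whole of $V(n)$, for every $n$, with a controlled delay.

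We prove three theorems.

Theorem 1 puts no condition on the joint distribution. It attaches to each search a speed $\theta\in[0,1]$, which measures how far the chosen box could be overtaken. On a clock running at these speeds, every policy does at least as well as the optimum at every deadline. Hall's theorem is the case $\theta\equiv1$. If $\theta\ge1/\kappa$ along a policy $\pi$, then
$$P_\pi[M\le\lceil\kappa n\rceil]\ge V(n)\qquad\text{for all }n,$$
and the factor $\kappa$ cannot be lowered. The theorem also allows unequal search times.

Theorem 2 is a converse. A slight modification of the G.S.M.C. is necessary and sufficient for all greedy rules to be strongly optimal for all priors, search times and starting points. For independent boxes with equal times and $E\alpha_{i1}<1$, strongly optimal policies exist for all priors and starting points only under the S.M.C.

Theorem 3 treats independent boxes with equal times and otherwise arbitrary distributions. It gives an index rule $g$, computed one box at a time, such that
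$$P_g[M\le(3+2\sqrt2)n]\ge V(n)\qquad\text{for all }n.$$
It also shows that the Gittins rule loses at most $\max_i p_i$ at every horizon. Among nonrandomized policies this additive bound is best possible, and the time factor cannot be brought below $4$. The factor $3+2\sqrt2$ is exact for the family of index rules that we consider. We do not know whether a comparably simple rule attains $4$.

The proof of Theorem 1 develops the interchange argument of Hall, who credits Kan with the case of independent, identically distributed variables. The proof of Theorem 3 uses the prevailing charges of Weber [17]. It also lets a last item overflow, a device familiar from knapsack problems [4].

## 2. The model and the comparison theorem.

Put
$$R_{ij}=\alpha_{i1}\cdots\alpha_{i,j-1}(1-\alpha_{ij}).$$
Given all the overlook variables, $p_iR_{ij}$ is the probability that the $j$th search of box $i$, if it is included in the plan, finds the object. We call this search $(i,j)$ and call $p_iR_{ij}$ its *reward*. Note that $\sum_jR_{ij}\le1$. Conversely, every nonnegative sequence with sum at most $1$ arises from some constant overlook probabilities.

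A search of box $i$ takes time $c_i>0$ and cannot be interrupted. A successful search finds the object at an instant uniformly distributed over its duration. Let $T$ be that instant, with $T=\infty$ if the object is never found. When $c_i\equiv1$ we have $M=\lceil T\rceil$ a.s., so at integer deadlines this is Hall's model. For nonrandom overlook probabilities, budget problems with unequal costs go back to Kadane [12].

For $m=(m_1,\dots,m_N)\in\mathbb Z_+^N$, let $\mathscr F_m$ be generated by the $\alpha_{ij}$ with $j\le m_i$. Let $e_k$ be the $k$th unit vector. A *policy* is the random sequence of boxes to be searched for as long as the object is not found. We require that the event that it reaches the count vector $m$ and next chooses box $i$ belong to $\mathscr F_m$.

If $Y_\sigma(u)=p_iR_{ij}/c_i$ while $\sigma$ is making search $(i,j)$, then
$$P_\sigma[T\le t]=E\int_0^tY_\sigma(u)\,du.\tag{2.1}$$
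Let $V(t)$ be the supremum of (2.1) over policies. Randomized policies are mixtures and do not increase it. From now on, strongly optimal means attaining $V(t)$ for all real $t\ge0$. Define
$$U_i(m)=E(R_{i,m_i+1}\mid\mathscr F_m),\qquad \rho_i(m)=p_iU_i(m)/c_i .$$
A policy is *greedy* if it always chooses a box with the largest rate $\rho_i(m)$. For $c_i\equiv1$ this is the G.B.B.K.C. policy of [11].

**DEFINITION 1.** The *speed* $\theta_i(m)$ is the almost surely largest $\mathscr F_m$-measurable variable $\theta$ with values in $[0,1]$ such that
$$\theta\,\rho_l(m')\le\rho_i(m')\quad\text{a.s., for all } l\ne i\text{ and all } m'\ge m\text{ with } m_i'=m_i.\tag{2.2}$$
The *clock* of a policy starts at zero, and runs at speed $\theta_i(m)$ during a search of box $i$ begun at $m$. Its reading at time $T$ is denoted by $K$. If $T=\infty$, then $K$ is its limiting reading.

The largest such $\theta$ exists, since the variables satisfying (2.2) include $0$ and are closed under countable suprema. Speed $1$ means that box $i$ has the largest rate and will keep it, whatever is learned in the other boxes.

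**THEOREM 1.** *For any joint distribution of the overlook variables, any prior and search times, and any policy $\pi$,*
$$P_\pi[K\le b]\ge V(b)\qquad\text{for all }b\ge0.$$

**PROOF.** Fix $b$ and a policy $\sigma$. Let $\sigma^s$ make the first $s$ searches of $\pi$ and then the searches of $\sigma$ in their original order, omitting those already made. This is a policy, because every observation that $\sigma$ needs for its next choice is available when that choice is due.

Give $\sigma^s$ a clock that runs like the clock of $\pi$ for $s$ searches and at speed $1$ afterwards. Let $D_s$ be the probability that $\sigma^s$ finds the object with this clock reading at most $b$. Then $D_0=P_\sigma[T\le b]$. Also $D_s\le P_\pi[K_s\le b]$, where $K_s$ is the reading at $T$ or at the end of the $s$th search, whichever is earlier. Since $K_s\uparrow K$, it suffices to show that $D_s\le D_{s+1}$.

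The first $s$ searches contribute equally to $D_s$ and $D_{s+1}$. Let $\beta$ be $b$ minus the reading after all $s$ of them. If $\beta<0$, later searches contribute to neither. So fix $m$ and $i$, and let $A$ be the event that $\pi$ is at $m$ after $s$ searches, that it next chooses $i$, and that $\beta\ge0$. Both $A$ and $\beta1_A$ are $\mathscr F_m$-measurable. On $A$ write
$$c=c_i,\quad\theta=\theta_i(m),\quad Z=p_iR_{i,m_i+1}/c,\quad w=\min(c,\beta/\theta),\quad d=\theta w,$$
with $w=c$ if $\theta=0$. Thus $d\le\min(c,\beta)\le w$.

Measure time from the end of the $s$th search. Let $Y$ be the integrand in (2.1) for $\sigma^s$. Let $S\le\infty$ be the time at which $\sigma^s$ begins search $(i,m_i+1)$. Put $Y'(u)=Y(u)$ for $u<S$, and $Y'(u)=Y(u+c)$ for $u\ge S$. The policy $\sigma^{s+1}$ makes search $(i,m_i+1)$ at once and leaves the others in order. Hence the remaining contributions to $D_s$ and $D_{s+1}$ are the expectations, over $A$, of
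$$X=\int_0^\beta Y\qquad\text{and}\qquad X'=wZ+\int_0^{\beta-d}Y'.$$

Let $f=(\beta-S)^+$ and $J=[\beta-d,\beta)\cap[0,S)$. Then
$$X=\int_0^{\min(S,\beta-d)}Y+\int_JY+\min(c,f)Z+\int_{[S+c,\beta)}Y.$$
As $d\le c$, the first and last terms together are at most $\int_0^{\beta-d}Y'$.

The length of $J$ is $(d-f)^+$. Put $v=(d-f)^+/\theta$, with $v=0$ if $\theta=0$. If $f\ge d$, then $v+\min(c,f)\le\min(c,\beta)\le w$. If $f<d$, then $v+f\le d/\theta=w$. In both cases
$$X-X'\le\int_JY-vZ.\tag{2.3}$$

We show that the right side has nonpositive expectation over $A$. Take $l\ne i$ and $m'\ge m$ with $m'_i=m_i$. Let $A'\in\mathscr F_{m'}$ be the part of $A$ on which $\sigma^s$ reaches $m'$ and next chooses $l$. That search occupies a time interval determined by $m$, $m'$ and $l$. Let $\eta$ be the length of the intersection of this interval with $[\beta-d,\beta)$. On $A$ the variable $\eta$ is $\mathscr F_m$-measurable, and it vanishes if $\theta=0$. Since $\rho_i(m')=E(Z\mid\mathscr F_{m'})$, inequality (2.2) gives, with $0/0=0$,
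$$E\Big[1_{A'}\,\eta\,\frac{p_lR_{l,m'_l+1}}{c_l}\Big]=E[1_{A'}\,\eta\,\rho_l(m')]\le E\Big[1_{A'}\frac\eta\theta\,\rho_i(m')\Big]=E\Big[1_{A'}\frac\eta\theta\, Z\Big].$$
On each sample path the intervals of these searches partition $[0,S)$. Summing over $m'$ and $l$ therefore yields $E[1_A\int_JY]\le E[1_AvZ]$. Now (2.3), summed over $m$ and $i$, gives $D_s\le D_{s+1}$. □

**COROLLARY.** (i) *If almost surely every search of $\pi$ has speed at least $1/\kappa$, then $P_\pi[T\le\kappa t]\ge V(t)$ for all $t$.*

(ii) *If $c_i\equiv1$ and almost surely at most $D$ searches of $\pi$ have speed less than $1$, then $P_\pi[M\le n+D]\ge V(n)$ for all $n$.*

(iii) *If all searches of $\pi$ have speed $1$, then $\pi$ is strongly optimal. It also minimizes the expected total cost when each search of box $i$ costs $c_i$.*

**PROOF.** In (i) we have $K\ge T/\kappa$, and in (ii) we have $K\ge T-D$. The first assertion of (iii) is (i) with $\kappa=1$. For the second, any policy that finds the object almost surely has expected total cost $ET+\frac12\sum p_ic_i$, and every other policy has infinite expected cost. □

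## 3. Conditions for strong optimality.

We now determine when greedy policies have speed $1$ for all priors. Observe first that
$$E(U_l(m+e_k)\mid\mathscr F_m)=U_l(m),\qquad k\ne l.\tag{3.1}$$

**DEFINITION 2.** The overlook variables satisfy the *persistence condition* if, for all $m$, all $i$ and all $k,l\ne i$ (possibly $k=l$), almost surely
$$U_l(m+e_k)\,U_i(m)\le U_l(m)\,U_i(m+e_k),\tag{3.2}$$
$$U_k(m)=0\ \text{ implies }\ U_k(m+e_k)=0.\tag{3.3}$$

Inequality (3.2) is Hall's condition (1.2) with denominators cleared. His further requirement (1.1), that $U_i(m)>0$ imply $U_i(m+e_k)>0$, is dropped. Condition (3.3) follows from (3.2) except where $U_1(m),\dots,U_N(m)$ all vanish.

In the problem *started at $m$*, the searches $(i,j)$ with $j\le m_i$ have been made, and $\mathscr F_m$ is known. Policies begin at $m$, time is counted from then, and the payoff is again the right side of (2.1). Up to a constant factor, this is the probability of detection given that the earlier searches failed.

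**THEOREM 2.** (i) *The persistence condition holds if and only if, for every prior, every choice of search times and every $m$, all greedy policies started at $m$ are strongly optimal. If* (3.2) *fails, then for some prior, search times and $m$ there is no strongly optimal policy at all.*

(ii) *Suppose that the $N$ processes $\{\alpha_{ij}\}_{j\ge1}$ are independent, that $E\alpha_{i1}<1$ for each $i$, and that $c_i\equiv1$. Then a strongly optimal policy exists for every prior and every starting point $m$ if and only if each process satisfies the S.M.C.*

**PROOF.** (i) Assume persistence. Suppose that box $i$ has the largest rate at $m$, and let $k\ne i$. If $\rho_i(m)>0$, then (3.2) gives $\rho_l(m+e_k)\le\rho_i(m+e_k)$ for all $l$. If $\rho_i(m)=0$, all rates vanish at $m$, and by (3.1) and (3.3) they vanish at $m+e_k$. By induction, $\theta_i(m)=1$ wherever box $i$ has the largest rate.

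The inequalities $D_s\le D_{s+1}$ hold with the same proof from any starting point. When all speeds are $1$ and $s\min_i c_i\ge b$, the number $D_s$ is the payoff of $\pi$ by time $b$. Thus every greedy policy is strongly optimal.

For the converse we use two facts about a strongly optimal policy started at $m$. It is optimal conditionally on $\mathscr F_m$, since it can be replaced by another policy on any event in $\mathscr F_m$. Also, it begins with a box of largest rate, as one sees by taking $t$ small.

Suppose that (3.2) fails for some $m,i,k,l$. Write $U$ and $U'$ for values at $m$ and at $m+e_k$. Using a regular conditional distribution, put
$$H(q)=E\big((U_l'-qU_i')^+\mid\mathscr F_m\big).$$
With positive probability $U_i>0$ and $H(U_l/U_i)>0$. Since $H$ is continuous, there is a rational $q>0$ for which
$$A=\{0<qU_i-U_l<H(q)\}$$
has positive probability. Whatever the search times, we can choose a prior on boxes $i$ and $l$ so that their rates are $qU_i$ and $U_l$, up to a common constant which we omit. On $A$ a strongly optimal policy must begin with box $i$. Its conditional payoff by any time $t\le c_i$ is therefore $tqU_i$.

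Compare it with the policy that searches $k$ and then the better of $i$ and $l$. By (3.1), the second search has conditional mean rate $qU_i+H(q)$.

If $k=l$, take $c_l=1$ and $c_i=t=2$. On $A$ the second policy earns $U_l+qU_i+H(q)>2qU_i$.

If $k\ne l$, take $c_i=c_l=t=1$ and $c_k=\varepsilon$. The second policy earns $(1-\varepsilon)(qU_i+H(q))$. For small $\varepsilon$ this exceeds $qU_i$ on a part of $A$ of positive probability.

In either case no policy is strongly optimal.

If (3.3) fails, take $p_k=1$. On $\{U_k(m)=0\}$ a greedy policy may search some other box forever, by (3.1). Two searches of box $k$ have positive expected reward on that event, so this greedy policy is not strongly optimal.

(ii) Under independence, $U_i(m)$ depends only on the observations in box $i$. The S.M.C. then implies persistence, which proves sufficiency.

For necessity, fix $i\ne l$. Put $X_j=U_i(je_i)$, $W=U_l(0)>0$ and $W'=U_l(e_l)$. Start at $m=je_i$, with a prior on these two boxes giving them rates proportional to $qX_j$ and $W$. The best conditional payoffs from two searches beginning with $i$ and with $l$ are, respectively,
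$$qX_j+W+E\big((qX_{j+1}-W)^+\mid\mathscr F_m\big),\qquad qX_j+W+E\big((W'-qX_j)^+\mid\mathscr F_m\big).$$
Almost surely, for all rational $q>0$, the first is at least the second if $qX_j>W$, and at most the second if $qX_j<W$.

On $\{X_j=0\}$, letting $q\to\infty$ shows that $X_{j+1}=0$. On $\{X_j>0\}$, letting $q$ tend to $W/X_j$ from both sides gives
$$E\big((X_{j+1}/X_j-1)^+\mid\mathscr F_m\big)=E(W'/W-1)^+=:\delta .$$
The constant $\delta$ does not depend on $j$. If $\delta>0$, then $X_{j+1}\ge(1+\delta)X_j$ has positive conditional probability whenever $X_j>0$. So for each $j$ we have $X_j\ge(1+\delta)^jX_0$ with positive probability. This is impossible, since $X_0>0$ and $X_j\le1$. Hence $\delta=0$ and $X_{j+1}\le X_j$ a.s., which is the S.M.C. □

**REMARK.** Hall's argument assumes that at the stage considered some box has a positive chance of success; see the line following (1.3) in [11]. With that proviso, the G.S.M.C. gives speed $1$ by the first case in the proof above. His theorem is thus the case $c_i\equiv1$ of part (iii) of the Corollary. Some proviso is needed. If $N=2$, $\alpha_{11}=1$, $\alpha_{12}=0$ and $\alpha_{2j}\equiv1$, the G.S.M.C. holds, yet a greedy rule may search box 2 forever.

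## 4. Independent processes without monotonicity.

Theorem 1 says little when a poor search can conceal a very good one, for the speeds are then small. With independent boxes this can be overcome by looking further ahead. Throughout this section $c_i\equiv1$ and the $N$ processes are independent. Nothing else is assumed.

The *state* $x$ of box $i$ is the list of values observed in it. Let $r(x)$ be the conditional expected reward of its next search, and let $x_0=x,x_1,x_2,\dots$ be its successive states. For $\lambda\ge0$ put $B_0=0$ and
$$B_L(x,\lambda)=r(x)-\lambda+E_x\big[B_{L-1}(x_1,\lambda)^+\big],\qquad L\ge1.$$
By backward induction, $B_L(x,\lambda)$ is the maximum of $E_x\sum_{u<\tau}(r(x_u)-\lambda)$ over stopping times $1\le\tau\le L$. The increasing limit $B_\infty$ satisfies the same recursion.

For $1\le L\le\infty$, the function $B_L(x,\cdot)$ is a finite supremum of affine functions with slopes at most $-1$. It is therefore continuous and strictly decreasing on $[0,\infty)$. It is nonnegative at $0$ and at most $p_i-\lambda$, so it has a unique zero $\nu_L(x)$, which is nondecreasing in $L$. This is the classical finite-horizon index [1, 15], and $\nu_\infty$ is the undiscounted Gittins index. For every bounded stopping time $0\le\tau\le L$,
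$$E_x\sum_{u<\tau}r(x_u)\le\nu_L(x)\,E_x\tau.\tag{4.1}$$

An *$L$-run* from $x$ searches the box $\tau$ times, where $\tau$ is the first $u\ge1$ with $B_{L-u}(x_u,\nu_L(x))\le0$. Then $\tau\le L$, $E_x\tau<\infty$, and
$$E_x\sum_{u<\tau}r(x_u)=\nu_L(x)\,E_x\tau.\tag{4.2}$$
For finite $L$ this follows by iterating the recursion. For $L=\infty$ write $\nu=\nu_\infty(x)$. If $\nu=0$, all future rewards vanish and $\tau=1$. If $\nu>0$, then $k$ iterations give
$$0=E_x\sum_{u<\min(\tau,k)}(r(x_u)-\nu)+E_x[B_\infty(x_k,\nu);\tau>k].$$
The last term lies between $0$ and $E_x\sum_{u\ge k}r(x_u)$. The latter tends to zero because the total reward is at most $p_i$. Letting $k\to\infty$ proves (4.2) and the finiteness of $E_x\tau$.

**DEFINITION 3.** A *schedule* is a nondecreasing function $L$ from $\{0,1,\dots\}$ to $\{1,2,\dots,\infty\}$. An *epoch* is a time at which no run is in progress. At each epoch $t$, the policy $g_L$ chooses a box with the largest index $\nu_{L(t)}$ and makes an $L(t)$-run in it.

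Under the S.M.C. we have $\nu_L=r$, and all runs have length one. Every $g_L$ is then greedy, and hence strongly optimal. In general the following holds.

**THEOREM 3.** *Let the $N$ processes be independent and let $c_i\equiv1$.*

(i) *If $L(t)=1+\lfloor t/\sqrt2\rfloor$, then*
$$P_{g_L}\big[M\le1+(3+2\sqrt2)(n-1)\big]\ge V(n)\qquad\text{for all }n\ge1.$$

(ii) *If $L\equiv\infty$, then $P_{g_L}[M\le n]\ge V(n)-\max_ip_i$ for all $n\ge1$.*

(iii) *If $L\equiv n$, then $P_{g_L}[M\le2n-1]\ge V(n)$.*

**PROOF.** Fix $n$ and write $g=g_L$. Let $t_0$ be the first epoch with $L(t_0)\ge n$, and let $t_1$ be the first epoch at or after $t_0+n$. These times are defined along the sequence of searches that $g$ makes if the object is never found. We first prove that
$$P_g[M\le t_1]\ge V(n).\tag{4.3}$$

Suppose to begin with that $t_0=0$. Let $x_{ij}$ be the state of box $i$ after $j$ searches. For $0\le j<n$, assign to search $(i,j+1)$ the *charge*
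$$\gamma_{ij}=\min_{u\le j}\nu_n(x_{iu}).$$
Let $\gamma^{(1)}\ge\dots\ge\gamma^{(n)}$ be the $n$ largest of these $Nn$ numbers.

Let a policy $\sigma$ make $n_i$ of its first $n$ searches in box $i$. Conditionally on the other processes, $n_i$ is a stopping time for process $i$, and the law of that process is unchanged. Divide the indices $0\le j<n_i$ into segments, starting a new one whenever $\gamma_{ij}$ strictly decreases. The segments begin and end at stopping times and have length at most $n$. On each of them the charge is constant and equals the value of $\nu_n$ at its start. Applying (4.1) to each segment gives
$$P_\sigma[M\le n]=E\sum_i\sum_{j<n_i}r(x_{ij})\le E\sum_i\sum_{j<n_i}\gamma_{ij}\le E\sum_{s=1}^n\gamma^{(s)}.\tag{4.4}$$

Now consider an epoch $t<n$ of $g$, with count vector $m$. Only $t$ searches have been made. So one of the $t+1$ largest charges, say $\gamma_{ij}$, has $j\ge m_i$. The index $\nu$ of the run begun at $t$ satisfies
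$$\nu\ge\nu_{L(t)}(x_{i,m_i})\ge\nu_n(x_{i,m_i})\ge\gamma_{ij}\ge\gamma^{(t+1)}.$$
Credit each search of $g$ with the index of the run containing it. For $s\le n$, the $s$th search lies in a run begun at some $t\le s-1$, so its credit is at least $\gamma^{(s)}$. All credits are nonnegative. By (4.2), the expected total credit of the runs begun before time $n$ equals their expected reward, which is $P_g[M\le t_1]$. Together with (4.4) this proves (4.3) when $t_0=0$.

For general $t_0$, condition on the history of $g$ up to $t_0$. The unobserved parts of the processes are still independent. The preceding argument applies with charges defined afresh from the states at $t_0$. It shows that the conditional expected reward of $g$ between $t_0$ and $t_1$ is at least that of any policy making at most $n$ further searches. Those of the first $n$ searches of $\sigma$ that $g$ has not made by $t_0$, taken in order, form such a policy. The remaining ones have total reward no greater than that collected by $g$ up to $t_0$. Taking expectations proves (4.3).

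For (i), note that $L(t)\ge n$ exactly when $t\ge\sqrt2(n-1)$. If $n>1$, the run ending at $t_0$ began before time $\sqrt2(n-1)$ and had length at most $n-1$. Thus $t_0\le(1+\sqrt2)(n-1)$, which also holds for $n=1$. The run ending at $t_1$ begins at some $t\le t_0+n-1\le(2+\sqrt2)(n-1)$. Therefore
$$t_1\le t+1+t/\sqrt2\le1+(3+2\sqrt2)(n-1).$$

For (ii), we have $t_0=0$. The searches numbered $n+1,\dots,t_1$ all lie in one box, so their total reward is at most $\max_ip_i$.

For (iii), we have $t_0=0$ and $t_1\le2n-1$. □

## 5. Illustrations and examples.

Examples (a) and (b) apply Theorem 1 to dependent processes. The others show that the constants are sharp in the senses stated in Section 1. From (b) onward, $c_i\equiv1$.

(a) *Detection probabilities known within a factor.* Suppose that, for constants $a_i>0$,
$$a_i\le E(1-\alpha_{i,m_i+1}\mid\mathscr F_m)\le\kappa a_i\qquad\text{for all } i,m.$$
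This holds if the $\alpha_{ij}$ are independent given an unknown parameter and the conditional mean of $1-\alpha_{ij}$ always lies in $[a_i,\kappa a_i]$. The parameter may have any prior.

Let $\pi$ always choose a box maximizing $h_i(m)=p_ia_i\alpha_{i1}\cdots\alpha_{i,m_i}/c_i$. If it chooses $i$ at $m$, then for $l$ and $m'$ as in (2.2),
$$\rho_l(m')\le\kappa h_l(m)\le\kappa h_i(m)\le\kappa\rho_i(m').$$
Hence $P_\pi[T\le\kappa t]\ge V(t)$ for all $t$, although $\pi$ uses nothing about the distribution except the $a_i$.

(b) *Exact optimality without the G.S.M.C.* Let $(q_1,\dots,q_N)$ be exchangeable. Given this vector, let the $\alpha_{ij}$ be independent and $\{0,1\}$-valued with means $q_i$. Take $p_i=1/N$. Call a box *live* if no $0$ has been seen in it. A box that is not live has rate zero.

Suppose that $i$ and $l$ are live and that $d=m_l-m_i\ge0$. Let $G$ be the likelihood of the data from the other boxes. The posterior mean of $q_l-q_i$ is a positive multiple of
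$$E\big[(q_l-q_i)q_i^{m_i}q_l^{m_l}G\big]=\tfrac12E\big[(q_l-q_i)(q_l^d-q_i^d)(q_iq_l)^{m_i}G\big]\ge0.$$
So a least-searched live box has the largest rate, and keeps it while other boxes are searched. Searching the live boxes in rotation therefore has speed $1$ and is strongly optimal.

The G.S.M.C. can fail here. Let $(q_1,q_2,q_3)$ be a uniformly random arrangement of $(0,\frac12,\frac12)$. After $\alpha_{11}=1$ is seen, $U_2/U_1=3/2$. After $\alpha_{31}=1$ is also seen, $U_2/U_1=2$.

(c) *The factor $\kappa$.* Take two equally likely boxes, $\kappa\ge1$ and a small $\varepsilon>0$. Let $R_{1j}=\varepsilon$ for $j\le\lceil\kappa n\rceil$. Let $R_{21}=\varepsilon$, and let $R_{2j}=\kappa\varepsilon$ for $2\le j\le n$. All other $R_{ij}$ are zero. The greedy policy that exhausts box 1 and then stays in box 2 has all speeds at least $1/\kappa$. It needs time $1+\kappa(n-1)$ to reach $V(n)$. Since $n$ is arbitrary, the factor in part (i) of the Corollary cannot be reduced.

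(d) *The loss $\max_ip_i$.* Take $N\ge2$ equally likely boxes and an integer $h\ge2$. Let $R_{1h}=1$. For $i\ge2$ let $R_{ij}=1/h$, $j\le h$. Then $V(n)=n/(Nh)$ for every $n\le Nh$.

Suppose that a nonrandomized policy completes its $h$th search of box 1 at a time $t\le Nh$. At time $t-1$ it has made $h-1$ searches with no reward, so it falls short of $V(t-1)$ by at least $(1-1/h)/N$. Any other nonrandomized policy falls short of $V(Nh)$ by at least $1/N$. Thus for every $N$, no nonrandomized policy can guarantee a smaller multiple of $\max_ip_i$ than that in Theorem 3(ii).

(e) *The factors $4$ and $3+2\sqrt2$.* Say that a policy *has factor $\lambda$* if $P[M\le\lambda n]\ge V(n)$ for all $n$. We use the following fact. If $a\ge0$, $\mu>0$, and a positive increasing sequence satisfies
$$z_{k+2}+az_{k+1}\le\mu(z_{k+1}-z_k)\quad\text{for all large }k,\tag{5.1}$$
then $\mu\ge(1+\sqrt{1+a})^2$. Indeed, the positive ratios $y_k=z_{k+1}/z_k$ satisfy
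$$y_{k+1}-y_k\le\mu-a-(y_k+\mu/y_k)\le\mu-a-2\sqrt\mu,$$
so the last expression cannot be negative.

*The best factor that nonrandomized policies can always achieve is $4$.* This is the familiar doubling argument for online bidding [3], also used in universal sequencing [5]. For the upper bound, follow optimal policies for the horizons $1,2,4,\dots$ in turn, omitting searches already made. This gives factor $4$ under any dependence. Unlike the rule in Theorem 3(i), it requires solving each of these $N$-box dynamic programs.

For the lower bound, let $R_{ii}=1$ and let $p_i$ be proportional to $2^i$. For each $n\le N$, a policy with factor $\lambda$ must complete some box $i\ge n$ by time $\lambda n$. Let $b_1<b_2<\dots$ be the successive record labels among the boxes it completes, ending with $N$, and put $b_0=0$. Then
$$z_k:=b_1+\dots+b_k\le\lambda(b_{k-1}+1).$$
Each term has only finitely many possible successors. If such sequences exist for all $N$, König's lemma gives an infinite one. It satisfies (5.1) with $a=0$ and any $\mu>\lambda$, so $\lambda\ge4$.

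*No finite-valued schedule has a factor below $3+2\sqrt2$ in all problems with independent boxes.* Suppose that $g_L$ always has factor $\lambda$. We specify nonrandom rewards up to a small common multiple. A *job of length $h$ and rate $y>0$* is a box whose only nonzero reward is $hy$, on its $h$th search. Before it is started, its index is $0$ if the look-ahead is less than $h$. Otherwise its index is $y$, and a run completes it and stops.

The schedule must be unbounded. If it were not, a sufficiently long job would never be started while another box had positive decreasing rewards.

Fix $t$ and put $h=L(t)$. Let $s$ be the first time at or after $t+h$ with $L(s)>h$, and put $t'=s+h+1$. Let box 1 give reward $3\varepsilon$ on each of its first $t$ searches, and reward $\varepsilon2^{-j}$ on its $j$th search for $j>t$. Let boxes 2 to 5 be jobs whose lengths and rates are
$$(h,\,2\varepsilon),\qquad(h+1,\,1+2\varepsilon),\qquad(L(t'),\,1+\varepsilon),\qquad(h+2,\,1).$$
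The policy $g_L$ searches box 1 until time $t$, completes box 2, and returns to box 1 until time $s$. It then completes box 3 at time $t'$ and box 4 at time $t'+L(t')$.

Before this last time its total reward is at most $h+1+O(\varepsilon)$, whereas box 5 yields $h+2$ in $h+2$ searches. For small $\varepsilon$ it follows that $t'+L(t')\le\lambda(h+2)$. Since $t'\ge t+2h+1$ and $L$ is nondecreasing, the sequence defined by $z_0=1$ and $z_{k+1}=z_k+2L(z_k)+1$ satisfies
$$z_{k+1}+L(z_{k+1})\le\lambda(L(z_k)+2).$$
Equivalently,
$$z_{k+2}+z_{k+1}\le\lambda(z_{k+1}-z_k)+3\lambda+1.$$
The differences $z_{k+1}-z_k$ tend to infinity, so (5.1) holds with $a=1$ and any $\mu>\lambda$. Hence $\lambda\ge(1+\sqrt2)^2=3+2\sqrt2$.
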